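# Testing for Peer Effects without Specifying the Network or the Functional Form: How Long Must the Panel Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for peer effects that leave the network unspecified have been developed for linear panel models. This paper determines how long the panel must be when linearity is weakened to monotonicity in each peer's covariate. We consider $n$ individuals over $T$ i.i.d. periods, a binary covariate assigned by independent fair coins, bounded eighth moments, and errors that are independent across individuals under the null. Without time effects, and with unknown directions of influence, peer effects of every fixed size can be detected uniformly if and only if $T\log^2 n/n\to\infty$. With two-way fixed effects, if every individual fails to influence at least $q$ others, $1\le q\le (n-1)/4$, the condition is $Tq\log^2 n/n^2\to\infty$, even when all effects are known to be positive. An Anderson–Rubin-type statistic with linear instruments, combined with a cross-sectional dependence statistic, attains both thresholds. If instead individuals may influence everyone, no test has nontrivial uniform power against positive, heterogeneous peer effects of a small fixed size before $e^{c\sqrt n}$ periods, while $e^{C\sqrt n\log n}$ periods suffice.

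## 1 Introduction

A researcher who wants to rule out spillovers rarely knows who influences whom, or what form the influence takes. Jung and Liu (2025) address the first difficulty. Their Anderson–Rubin (AR) test gives each dyad its own coefficient and uses the covariates of all potential peers as instrumental variables (IVs). They propose it as a check on the no-interference assumption in causal studies, and they note two limits. The test needs $T>n$. Also, time effects absorb the linear-in-means model, so that the test relies on the network being incomplete or the peer effects being heterogeneous.

Later work has removed the first limit within the linear model. Boot and Juodis (2026) give a test for fixed $T$. Cai, Li and Guo (2026) allow heteroskedasticity and any relative growth of $n$ and $T$, and prove consistency against classes of linear alternatives. At the other extreme, Gao, Harshaw, Sävje and Wang (2026) show that a single experiment admits no uniformly informative test against unrestricted interference.

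We study the ground between these results. Each peer's covariate is assumed to move an individual's expected outcome in a fixed direction. The network, the directions and the functional form are unknown, so thresholds, saturation and complementarities among peers are all allowed. For a randomized binary covariate, and under Assumptions 1–3 below, the panel lengths needed to detect effects of a small fixed size are as follows.

| Setting | Periods needed |
|---|---|
| No time effects, any network | of order $n/\log^2 n$ |
| Two-way effects, everyone fails to influence at least $q$ others, $1\le q\le (n-1)/4$ | of order $n^2/(q\log^2 n)$ |
| Two-way effects, any network, heterogeneous peer effects | between $e^{c\sqrt n}$ and $e^{C\sqrt n\log n}$ |

The first row shows that, for this purpose, the requirement $T>n$ can be improved by a factor of $\log^2 n$ and no more. The other rows separate Jung and Liu's two ways around the linear-in-means problem. One missing outgoing link per individual makes a polynomial number of periods enough. Heterogeneity alone does not.

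Our arguments draw on the analysis of Boolean functions. We use the influence inequality of Kahn, Kalai and Linial (1988) in the form due to Talagrand (1994), the tribes function of Ben-Or and Linial (1985), and the low-degree approximation of Bshouty and Tamon (1996). These ideas also govern weak learning of monotone functions (Blum, Burch and Langford, 1998; O'Donnell and Wimmer, 2013). The closest testing results concern uniformity of a single distribution on the cube. That problem takes roughly $n$ samples when the distribution is monotone (Rubinfeld and Servedio, 2009), and roughly $n^{3/2}$ when the directions are unknown (Lee, Nadimpalli, Qiao and Rubinfeld, 2026). Our problem has $n$ outcomes, an unknown network and fixed effects, and the fixed effects can make it exponentially harder.

The main construction, Lemma 1, is a fixed increasing function of peers' covariates whose sampled values look like a linear effect plus i.i.d. noise. It is a max-stable relative of the random monotone functions of Talagrand (1996). The mean it imitates is exactly linear, which is what allows time effects to absorb it.

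Section 2 presents the model, the test and the results without time effects. Section 3 adds time effects, and Section 4 concludes. All proofs are in the Appendix. Boldface denotes vectors and matrices, $\|\cdot\|_F$ is the Frobenius norm, and $c,C$ are positive constants whose values may change between occurrences.

## 2 Testing for Monotone Peer Effects

For $i=1,\dots,n$ and $t=1,\dots,T$, with $T\ge4$, let

$$y_{it}=\xi_i+\eta_t+v_{it},\qquad v_{it}=\beta_ix_{it}+g_i(\mathbf x_t)+u_{it},\tag{1}$$

where $\xi_i$, $\eta_t$ and $\beta_i$ are unknown constants and $\mathbf x_t=(x_{1t},\dots,x_{nt})'$. In this section $\eta_t=0$. We maintain three assumptions throughout.

**Assumption 1.** The $x_{it}$ are independent and uniform on $\{-1,1\}$. The pairs $(\mathbf x_t,\mathbf u_t)$ are i.i.d. over $t$, with $\mathrm E(\mathbf u_t\mid\mathbf x_t)=\mathbf 0$.

**Assumption 2.** Each $g_i$ has mean zero and does not depend on $x_i$. It is *unate*: for each $j$, it is either nondecreasing in $x_j$ or nonincreasing in $x_j$.

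**Assumption 3.** $n^{-1}\sum_i\mathrm E v_{it}^8\le1$.

Assumption 3 fixes the scale of the outcome. We call $j$ a *peer* of $i$ if $g_i$ depends on $x_j$. The null hypothesis is

$$H_0:\quad g_1=\dots=g_n=0,\ \text{ and the pairs }(x_{it},u_{it})\text{ are independent across }i.$$

Under the alternative, the errors may be dependent across individuals. We measure the size and the heterogeneity of the peer effects by

$$\Delta=\frac1n\sum_i\mathrm E|g_i|,\qquad \Delta_H=\frac1{n(n-1)}\sum_{i\ne l}\mathrm E|g_i-g_l|\le2\Delta .$$

For a set $\mathcal A$ of alternatives, the *risk* of a test is its largest type I error under $H_0$ plus its largest type II error over $\mathcal A$. Let $\mathcal R(\mathcal A)$ be the infimum of the risk over all tests. A test that ignores the data has risk one.

**The test.** Let $\mathbf M=\mathbf I_n$ in this section, and $\mathbf M=\mathbf I_n-\boldsymbol\iota\boldsymbol\iota'/n$ when there are time effects, where $\boldsymbol\iota$ is a vector of ones. For $t\le m=\lfloor T/2\rfloor$, put

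$$\tilde{\mathbf y}_t=\mathbf M(\mathbf y_{2t}-\mathbf y_{2t-1})/\sqrt2,\qquad \mathbf z_t=(\mathbf x_{2t}-\mathbf x_{2t-1})/\sqrt2 .$$

Let $\mathbf M_j$ be the orthogonal projection onto the vectors in the range of $\mathbf M$ whose $j$th entry is zero. Let $\mathbf W_t$ be the matrix with $j$th column $z_{jt}\mathbf M_j\tilde{\mathbf y}_t$. It collects the dyadic IV moments, free of fixed effects and with own effects removed from their means. Define

$$U_1=\frac{\sum_{t\ne s}\operatorname{tr}(\mathbf W_t'\mathbf W_s)}{m(m-1)},\qquad U_2=\frac{\sum_{t\ne s}(\tilde{\mathbf y}_t'\tilde{\mathbf y}_s)^2}{m(m-1)} .$$

For a constant $C_0$, the test rejects when

$$U_1>C_0n/T\quad\text{or}\quad U_2>C_0n.\tag{2}$$

Here $U_1$ is a jackknife AR statistic with identity weighting, as in Chen and Qin (2010) and Cai, Li and Guo (2026). The statistic $U_2$ is of the Breusch and Pagan (1980) type. It covers alternatives whose cross-sectional dependence inflates the variance of $U_1$.

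Let $\mathcal A_1(d,\delta)$ contain the models in which everyone has at most $d$ peers and $\Delta\ge\delta$.

**Proposition 1.** *Suppose there are no time effects and $8\le d\le n-1$. For each $\tau\in(0,1)$ there are constants $c,C,C_0$, depending only on $\tau$, such that:*

*(i) If $\delta\le c\min\{1,\sqrt{d/T}/\log d\}$, then $\mathcal R(\mathcal A_1(d,\delta))\ge1-\tau$.*

*(ii) If $\delta\ge C\sqrt{d/T}/\log d$, and either $T\ge n^{2/3}$ or $d=n-1$, then test (2) has risk at most $\tau$ over $\mathcal A_1(d,\delta)$.*

The test does not use $d$. It is therefore rate optimal for all these $d$ at once in the long panels considered by Jung and Liu. Taking $d=n-1$ gives the following.

**Corollary 1.** *Without time effects, as $n\to\infty$, $\mathcal R(\mathcal A_1(n-1,\delta))\to0$ for every fixed $\delta>0$ if and only if $T\log^2n/n\to\infty$.*

**Remark 1** (Why linear IVs suffice). Let $\boldsymbol\Pi$ have entries $\pi_{ij}=\mathrm E[g_i(\mathbf x)x_j]$. When $T\ge n^{2/3}$, the test has power once $\|\boldsymbol\Pi\|_F^2\ge Cn/T$. Linear effects have $\|\boldsymbol\Pi\|_F^2\ge n\Delta^2$, whereas unrestricted effects can have $\boldsymbol\Pi=\mathbf 0$. Unate effects always have $\|\boldsymbol\Pi\|_F^2\ge cn\Delta^2\log^2d/d$. Part (i) shows that, in the worst case, nonlinear IVs cannot improve the resulting rate. ■

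**Remark 2** (Endogenous effects). Equation (1) is a reduced form, so peers include indirect peers. Without time effects, it contains the reduced form of Jung and Liu's linear model. The bound in (i) also holds for purely endogenous effects. Its proof works with any fixed mean-zero error density on $[-1/16,1/16]$ that has finite Fisher information. For small $\delta$, the unique solution of $y_{it}=x_{it}/4+g_i(\operatorname{sign}\mathbf y_t)+u_{it}$ then has $\operatorname{sign}\mathbf y_t=\mathbf x_t$, and it coincides with the alternative used in that proof. ■

## 3 Testing in the Presence of Time Effects

We now leave $\eta_t$ unrestricted. If all peer effects are positive, the single moment $\sum_{i\ne j}\pi_{ij}$ is informative about them, but time effects remove this moment. The following construction shows how much else can be removed with it.

Take a set $\mathcal N$ of $k$ peers and numbers $0<\gamma\le\sigma/2$, and put $\lambda=e^{2\gamma/\sigma}-1$. Draw an independent standard Gumbel variable $G_S$ for each $S\subseteq\mathcal N$, once and for all, and define

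$$f(\mathbf x)=\sigma\max_{S\subseteq\{j\in\mathcal N:\,x_j=1\}}\{G_S+|S|\log\lambda\}-\gamma k.\tag{3}$$

One can think of an individual who works with the best available team of treated peers. Each team has a permanent match quality, and each member carries a cost. Treating another peer enlarges the choice set, so every realization of $f$ is nondecreasing.

**Lemma 1.** *Let $f$ be independent of the covariates. For each fixed $\mathbf x$, $f(\mathbf x)$ is distributed as $\gamma\sum_{j\in\mathcal N}x_j+\sigma\zeta$, with $\zeta$ standard Gumbel. Moreover, on an extended probability space there are i.i.d. standard Gumbel variables $\zeta_1,\dots,\zeta_T$, independent of the covariates, such that*

$$\Pr\Big(f(\mathbf x_t)=\gamma\sum_{j\in\mathcal N}x_{jt}+\sigma\zeta_t\ \text{ for all }t\le T\Big)\ge1-2T^2e^{-\gamma k/(4\sigma)} .$$

Thus, once $\gamma k$ is a large multiple of $\sigma\log T$, what appears to be the error term of a linear model can consist entirely of peer effects.

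Let $\mathcal A_2(q,\delta)$ contain the models in which each individual is a peer of at most $n-1-q$ others and $\Delta\ge\delta$. The locations of the missing links are unknown.

**Proposition 2.** *Suppose there are two-way fixed effects and $1\le q\le(n-1)/4$. For each $\tau\in(0,1)$ and $K\ge1$ there are constants $c,C,C_0,n_0$, depending only on $\tau$ and $K$, such that for $n\ge n_0$:*

*(i) If $T\le n^K$ and $\delta\le c\min\{1,n/(\sqrt{qT}\log n)\}$, then $\mathcal R(\mathcal A_2(q,\delta))\ge1-\tau$. This holds even if the alternatives have nondecreasing $g_i$, a common slope and i.i.d. Gaussian errors.*

*(ii) If $\delta\ge Cn/(\sqrt{qT}\log n)$, then test (2) has risk at most $\tau$ over $\mathcal A_2(q,\delta)$.*

**Corollary 2.** *With two-way fixed effects and $1\le q\le(n-1)/4$, as $n\to\infty$, $\mathcal R(\mathcal A_2(q,\delta))\to0$ for every fixed $\delta>0$ if and only if $Tq\log^2n/n^2\to\infty$.*

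When an individual may influence everyone, a large $\Delta$ is not enough, because linear-in-means effects are absorbed exactly. We therefore require heterogeneity. Let $\mathcal A_3(d,\delta)$ contain the models in which everyone has at most $d$ peers and $\Delta_H\ge\delta$. The choice $d=n$ leaves the network unrestricted.

**Proposition 3.** *Suppose there are two-way fixed effects. There are absolute constants $c,C$ such that, for fixed $0<\delta\le c$, as $n\to\infty$ with $2\le d\le n$:*

*(i) If $\log(nT)\le c\sqrt d/\delta$, then $\mathcal R(\mathcal A_3(d,\delta))\to1$. This holds even if the alternatives have nondecreasing $g_i$, i.i.d. Gaussian errors and, when $d=n$, a common slope.*

*(ii) If $\log T\ge C(\sqrt d/\delta)\log(8/\delta)\log n$, then $\mathcal R(\mathcal A_3(d,\delta))\to0$.*

The test in (ii) uses products of covariates as IVs. In all three lower bounds, the null models have a common slope and i.i.d. errors with moments of every order. The bounds thus persist under the error assumptions of Jung and Liu.

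**Remark 3** (Comparison with linear effects). Let $\boldsymbol\Theta=\mathrm E\mathbf W_t$. For linear $g_i$,

$$\sum_{i\ne l}\mathrm E(g_i-g_l)^2=2(n-1)\|\boldsymbol\Theta\|_F^2+2\|\boldsymbol\Pi\|_F^2,$$

so $\|\boldsymbol\Theta\|_F^2\ge n\Delta_H^2/2-2$. By Lemma A.2, $n^{2/3}$ periods then suffice to detect any fixed amount of heterogeneity, in line with Remark 5 of Jung and Liu (2025). The exponential requirement is the price of dropping linearity. ■

**Remark 4** (Dominant units). For $d<n$, the alternatives behind Proposition 3(i) have $d$ dominant units, and nobody else exerts any influence. The slopes of the dominant units differ from the rest by $O(d^{-1/2})$. If $d/\log^2n\to\infty$, no panel of polynomial length suffices, although the network has at most $nd$ links. ■

## 4 Conclusion

When peer effects are only known to be monotone in each peer's covariate, uniform power requires a long panel. Linear IVs, supplemented by a dependence check, attain the optimal length without time effects, and also with time effects when each individual has missing outgoing links as in Proposition 2. Otherwise, time effects can conceal sizable heterogeneous spillovers for $e^{c\sqrt n}$ periods.

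Several questions remain open. The exponents in Proposition 3 differ by a factor of $\log n$ for fixed $\delta$. Proposition 1(ii) does not cover sparse networks in panels shorter than $n^{2/3}$. The critical values in (2) are conservative and rely on the moment bound. Finally, the results concern independent fair assignment, and other designs may do better.

## Appendix: Proofs

A star denotes an independent copy. Since $g_i$ is the conditional mean of $v_{it}$ given the other covariates, Assumption 3 gives $n^{-1}\sum_i\mathrm Eg_i^2\le1$ and $\Delta\le1$. For a function $f$ on the cube, $\|f\|_r$ is its $L^r$ norm. We write $D_jf$ for half the difference between its values at $x_j=1$ and $x_j=-1$, and $\pi_j(f)=\mathrm E[fx_j]=\mathrm ED_jf$.

### A.1 Upper bounds

We use Theorem 1.5 of Talagrand (1994): for every real function $f$ on the uniform cube,

$$\operatorname{Var}f\le C\sum_{j:\,D_jf\not\equiv0}\frac{\|D_jf\|_2^2}{1+\log(\|D_jf\|_2/\|D_jf\|_1)} .$$

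**Lemma A.1.** *If $g$ is unate, has mean zero and depends on at most $d$ coordinates, where $d\ge2$, then $\mathrm E|g|\le C\sqrt d\,\|\boldsymbol\pi(g)\|_2/\log d$.*

*Proof.* Put $L=2d^{1/4}$. First let $f$ be nondecreasing with values in $[0,1]$, so that $\|D_jf\|_2^2\le\|D_jf\|_1=\pi_j(f)$. Split Talagrand's sum according to whether $\|D_jf\|_2\ge\sqrt L\,\pi_j(f)$. This gives

$$\operatorname{Var}f\le C\big\{\|\boldsymbol\pi(f)\|_1/\log L+L\|\boldsymbol\pi(f)\|_2^2\big\}.\tag{4}$$

After flipping coordinates, $g$ is nondecreasing. Let $\mu$ be a median of $g$, and let $h=(g-\mu)_+$. For $r\ge1$, let $\ell_r$ be the length of

$$I_r=\{s\ge0:2^{-r-1}<\Pr(h>s)\le2^{-r}\}.$$

When $\ell_r>0$, put $h_r=\ell_r^{-1}\int_{I_r}1\{h>s\}\,ds$. Then $h=\sum_r\ell_rh_r$. Each $h_r$ is nondecreasing with values in $[0,1]$, and satisfies $\Pr(h_r>0)\le2^{-r}$ and $\mathrm Eh_r\ge2^{-r-1}$. The Cauchy–Schwarz and Bessel inequalities give

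$$\operatorname{Var}h_r\ge(2^r-1)(\mathrm Eh_r)^2\ge\mathrm Eh_r/4,\qquad\|\boldsymbol\pi(h_r)\|_2\le2^{-r/2}.$$

The vectors $\ell_r\boldsymbol\pi(h_r)$ are nonnegative. Their sum is at most $\boldsymbol\pi(g)$ in each coordinate, because $g-h$ is nondecreasing. Apply (4) to $h_r$, multiply by $\ell_r$ and sum:

$$\mathrm Eh\le C\Big\{\frac{\|\boldsymbol\pi(g)\|_1}{\log L}+L\|\boldsymbol\pi(g)\|_2\sum_r2^{-r/2}\Big\}\le\frac{C\sqrt d}{\log d}\|\boldsymbol\pi(g)\|_2 .$$

The same argument for $-g(-\mathbf x)$ bounds $\mathrm E(g-\mu)_-$. Finally, $\mathrm E|g|\le2\mathrm E|g-\mu|$. ∎

Since $\mathrm E\tilde{\mathbf y}_t\mathbf z_t'=\mathbf M\{\operatorname{diag}(\beta_i)+\boldsymbol\Pi\}$, the $j$th column of $\boldsymbol\Theta=\mathrm E\mathbf W_t$ is $\mathbf M_j$ times the $j$th column of $\boldsymbol\Pi$.

**Lemma A.2.** *For either choice of $\mathbf M$, there are $C_0$ and $C_1$, depending only on $\tau$, such that test (2) has size at most $\tau/2$. Its type II error is at most $\tau/2$ if $T\ge n^{2/3}$ and $\|\boldsymbol\Theta\|_F^2\ge C_1n/T$.*

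*Proof.* Let $\boldsymbol\Sigma=\mathrm E\tilde{\mathbf y}\tilde{\mathbf y}'$ and $\phi=\|\boldsymbol\Sigma\|_F^2$. Then $\mathrm EU_1=\|\boldsymbol\Theta\|_F^2$, $\mathrm EU_2=\phi$ and $\mathrm E\|\tilde{\mathbf y}\|^8\le Cn^4$. A U-statistic with symmetric kernel $h$ has variance at most $C(\mathrm Eh_1^2/T+\mathrm Eh^2/T^2)$, where $h_1$ is the conditional mean of $h$ given one argument.

For $U_1$, we have $h_1=\tilde{\mathbf y}'\boldsymbol\Theta\mathbf z$. By the Cauchy–Schwarz and Khintchine inequalities,

$$\mathrm Eh_1^2\le(\mathrm E\|\tilde{\mathbf y}\|^4\,\mathrm E\|\boldsymbol\Theta\mathbf z\|^4)^{1/2}\le Cn\|\boldsymbol\Theta\|_F^2 .$$

The kernel itself is

$$h=(\tilde{\mathbf y}'\tilde{\mathbf y}^*)(\mathbf z'\mathbf z^*)-\sum_jz_jz_j^*\tilde y_j\tilde y_j^*/M_{jj}.$$

The last sum is at most $4\|\tilde{\mathbf y}\|\|\tilde{\mathbf y}^*\|$ in absolute value, so its second moment is at most $Cn^2$. The variables $z_jz_l-1\{j=l\}$, $j\le l$, are orthonormal. By Bessel's inequality, the first term has second moment

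$$\sum_{j,l}\|\mathrm E[\tilde{\mathbf y}\tilde{\mathbf y}'z_jz_l]\|_F^2\le2n\phi+4\mathrm E\|\tilde{\mathbf y}\|^4 .$$

Hence

$$\operatorname{Var}U_1\le C\{n\|\boldsymbol\Theta\|_F^2/T+(n\phi+n^2)/T^2\}.\tag{5}$$

For $U_2$, both $h_1=\tilde{\mathbf y}'\boldsymbol\Sigma\tilde{\mathbf y}$ and $h$ are nonnegative with mean $\phi$. Also $\mathrm Eh_1^4\le C\phi^2n^4$ and $\mathrm Eh^4\le Cn^8$. Hölder's inequality, in the form $\mathrm EY^2\le(\mathrm EY)^{2/3}(\mathrm EY^4)^{1/3}$, gives

$$\operatorname{Var}(U_2)/\phi^2\le C(r+r^2),\qquad r=n^{4/3}\phi^{-2/3}/T.\tag{6}$$

Under $H_0$, $\boldsymbol\Theta=\mathbf 0$ and $\phi\le\sum_i(\mathrm Ev_{it}^2)^2\le n$. For large $C_0$, the size bound follows from (5) and the Chebyshev and Markov inequalities.

For the power, take a large constant $B\ge2C_0$. If $\phi>Bn$, then $r\le B^{-2/3}$, and (6) shows that $U_2>\phi/2>C_0n$ with probability at least $1-\tau/2$. If $\phi\le Bn$, then (5) bounds $\operatorname{Var}(U_1)/(\mathrm EU_1)^2$ by $C(1/C_1+B/C_1^2)$. For large $C_1$, $U_1$ then rejects with probability at least $1-\tau/2$. ∎

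**Proof of Propositions 1(ii) and 2(ii).** Lemma A.1 and Jensen's inequality give $\|\boldsymbol\Pi\|_F^2\ge cn\Delta^2\log^2d/d$. Without time effects, $\boldsymbol\Theta=\boldsymbol\Pi$.

With time effects, take $d=n-1$. Column $j$ of $\boldsymbol\Pi$ has at most $n-1-q$ nonzero entries, so column $j$ of $\boldsymbol\Theta$ has squared norm

$$\sum_i\pi_{ij}^2-\frac{(\sum_i\pi_{ij})^2}{n-1}\ge\frac q{n-1}\sum_i\pi_{ij}^2 .$$

In both cases, the condition on $\delta$ yields $\|\boldsymbol\Theta\|_F^2\ge C_1n/T$ for large $C$.

It remains to check $T\ge n^{2/3}$ where it is not assumed. In those cases, a nonempty alternative requires $\delta\le1$, which forces $T\ge C^2(n-1)/\log^2n\ge n^{2/3}$ for large $C$. Lemma A.2 now applies. ∎

**Proof of Proposition 3(ii).** Write $x_S=\prod_{j\in S}x_j$, $\hat h(S)=\mathrm E[hx_S]$ and $N_\rho h=\sum_S\rho^{|S|}\hat h(S)x_S$. The operator $N_\rho$ averages $h$ over independent flips of the coordinates, each with probability $(1-\rho)/2$. Making the flips one at a time and using unateness,

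$$\|g_i-N_\rho g_i\|_1\le(1-\rho)\sum_j\|D_jg_i\|_1=(1-\rho)\sum_j|\pi_{ij}|\le(1-\rho)\sqrt d\,\|g_i\|_2 .$$

Take $1-\rho=\delta/(4\sqrt d)$ and $h_{il}=g_i-g_l$. Averaged over pairs $i\ne l$, $\|N_\rho h_{il}\|_1$ is at least $\delta/2$. Hence the average of $\sum_S\rho^{2|S|}\hat h_{il}(S)^2$ is at least $\delta^2/4$.

Let $k=\lceil(4\sqrt d/\delta)\log(8/\delta)\rceil$. Sets with $|S|>k$ contribute at most $4\rho^{2k}\le\delta^2/16$ to this average. The sets $\{i\}$ and $\{l\}$ contribute at most $2/(n-1)$, which is below $\delta^2/16$ for large $n$. So some triple $(i,l,S)$, with $1\le|S|\le k$ and $S\ne\{i\},\{l\}$, has

$$\hat h_{il}(S)^2\ge\epsilon^2:=\delta^2/(8n^k).$$

For each of these at most $n^{k+2}$ triples, average over $t\le m$ the quantity

$$\tfrac12\{(y_{i,2t}-y_{l,2t})-(y_{i,2t-1}-y_{l,2t-1})\}(x_{S,2t}-x_{S,2t-1}).$$

The average has mean $\hat h_{il}(S)$ and variance at most $Cn/T$. Reject if any average exceeds $\epsilon/2$ in absolute value. By Chebyshev's inequality, the risk is at most $Cn^{2k+3}/(T\delta^2)$, which tends to zero when $T\ge n^{2k+4}$. ∎

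### A.2 Lower bound without time effects

We use the standard mixture method (Ingster and Suslina, 2003). Given a prior on $H_0$ and a second prior on models, $1-\mathcal R(\mathcal A)$ is at most the total variation distance between the two mixtures, plus the mass that the second prior puts outside $\mathcal A$.

Suppose a mixture $P$ draws each individual's parameter independently, and that, given the covariates, individuals are independent under both $P$ and a null model $Q$. Then

$$\mathrm{KL}(P\|Q)\le\sum_i(\mathrm E\Lambda_i^T-1).\tag{7}$$

Here $\Lambda_i\ge0$ is the $Q$-expectation of the product of individual $i$'s one-period likelihood ratios at two independent parameter draws. Indeed, KL divergence is additive given the covariates and is at most the $\chi^2$ divergence, and periods are i.i.d. given the parameters. Pinsker's inequality converts (7) into a total variation bound. We also use $e^y\le1+y+y^2$ for $|y|\le1$.

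**Proof of Proposition 1(i).** *The alternatives.* Let $w\ge1$ be the largest integer with $w2^w\le d/4$, and put $p=2^{-w}$. Maximality gives $pw\le C\log^2d/d$.

Independently for each $i$, draw $2^w$ disjoint sets $J_a$ of size $w$ uniformly from the other individuals, and draw independent fair signs $s_j$. Let $F(\mathbf x)$ indicate that, for some $a$, $s_jx_j=1$ for all $j\in J_a$. Its mean $\mu=1-(1-p)^{1/p}$ lies in $[1/2,3/4]$. Put $g_i=3\delta(F-\mu)$, so that $\Delta=6\delta\mu(1-\mu)\ge\delta$. Take $\xi_i=0$, $\beta_i=1/4$ and i.i.d. $N(0,1/64)$ errors.

*The null.* Let $\varphi_0$ and $\varphi_1$ be the densities of $g_i+u_{it}$ given $F=0$ and $F=1$. Under $Q$, the slope is $1/4$ and the errors are i.i.d. with density $\bar\varphi=\mu\varphi_1+(1-\mu)\varphi_0$. For small $c$, Assumption 3 holds under both hypotheses.

The one-period likelihood ratio is $1+(F-\mu)(\varphi_1-\varphi_0)/\bar\varphi$. Hence $\Lambda_i=1+\kappa Z$, where $Z=\operatorname{Cov}_{\mathbf x}(F,F^*)$ and

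$$\kappa=\int\frac{(\varphi_1-\varphi_0)^2}{\bar\varphi}\le8\int(\sqrt{\varphi_1}-\sqrt{\varphi_0})^2\le C\delta^2 .$$

The last step uses only that the error density has finite Fisher information. Put $L=T\kappa$. Then $Lpw\le Cc^2\le1$ for small $c$, and $\mathrm E\Lambda_i^T\le\mathrm Ee^{LZ}$.

*Averaging over signs.* Fix $F$ and the sets $J_b^*$. As a function of the signs $s_j^*$, $Z$ has mean zero. Flipping $s_j^*$ changes it by $2|\mathrm E[D_jF\,D_jF^*]|$ in absolute value. This is zero unless $j\in J_a\cap J_b^*$ for some $a$ and $b$.

In that case, let $r_{ab}=|J_a\cap J_b^*|$. The product $|D_jF\,D_jF^*|$ is at most $1/4$. It vanishes unless the other $2w-r_{ab}-1$ coordinates of $J_a\cup J_b^*$ take prescribed values. The change is thus at most $p^22^{r_{ab}}$.

A mean-zero function $Z$ of independent variables with differences bounded by $c_j$ satisfies $\mathrm Ee^{LZ}\le\exp(L^2\sum_jc_j^2/8)$ (McDiarmid, 1989). Therefore

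$$\mathrm Ee^{LZ}\le\mathrm E\exp\Big(\sum_bY_b\Big),\qquad Y_b=L^2p^4\sum_ar_{ab}4^{r_{ab}}\le L^2p^2w\le1 .$$

*Averaging over sets.* Given $F$ and $J_1^*,\dots,J_{b-1}^*$, the set $J_b^*$ contains any given $l$ individuals with probability at most $\rho^l$, where $\rho=2w/(n-1)$. We have $r4^r=\frac43\sum_l\binom rl\,l\,3^l$ and $w\rho\le1/2$. So the conditional mean of $r_{ab}4^{r_{ab}}$ is at most

$$\tfrac43\sum_l\tbinom wl\,l\,(3\rho)^l=4w\rho(1+3\rho)^{w-1}\le Cw^2/n .$$

The conditional mean of $e^{Y_b}\le1+2Y_b$ is then at most $1+CL^2p^3w^2/n$. Iterating over the $1/p$ values of $b$ gives $\mathrm Ee^{LZ}\le\exp\{C(Lpw)^2/n\}$. By (7), $\mathrm{KL}(P\|Q)\le C(Lpw)^2\le Cc^4$. Choosing $c$ small completes the proof. ∎

### A.3 Lower bounds with time effects

**Proof of Lemma 1.** We use the logit formulas (McFadden, 1974). For positive weights $\omega_S$, the maximum of $G_S+\log\omega_S$ is distributed as $\zeta+\log\sum_S\omega_S$, and it is attained at $S$ with probability proportional to $\omega_S$.

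Let $A_t=\{j\in\mathcal N:x_{jt}=1\}$. We have $\sum_{S\subseteq A_t}\lambda^{|S|}=e^{2\gamma|A_t|/\sigma}$ and $2|A_t|-k=\sum_{j\in\mathcal N}x_{jt}$. This proves the first claim. Moreover, the maximizing set contains each member of $A_t$ independently with probability

$$\theta=\lambda/(1+\lambda)=1-e^{-2\gamma/\sigma}\ge\gamma/\sigma .$$

Given the covariates, call $S$ *shared* if it is contained in $A_t$ for at least two periods $t$. In each period, recompute (3) after replacing $G_S$, for every shared $S$, by a fresh Gumbel variable specific to that period. The recomputed values use disjoint collections of variables. They therefore equal $\gamma\sum_{j\in\mathcal N}x_{jt}+\sigma\zeta_t$, where the $\zeta_t$ are i.i.d. standard Gumbel given the covariates.

In period $t$, the original and recomputed values agree unless one of the two maximizing sets is shared. Fix $s\ne t$ and average over the covariates. Each $j\in\mathcal N$ belongs to a given maximizing set but not to $A_s$ with probability $\theta/4$, independently across $j$. So that set lies in $A_s$ with probability $(1-\theta/4)^k\le e^{-\gamma k/(4\sigma)}$. A union bound over $t$, $s$ and the two sets finishes the proof. ∎

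The next lemma reduces both remaining bounds to a linear Gaussian problem. Let $\mathbf A=(a_{ij})$ be a random zero-one matrix with zero diagonal and row sums in $[k,d]$. Fix $p_1,\dots,p_n\in[0,1]$ and $s\in(0,1]$. Let $\mathbf B$ have zero diagonal and off-diagonal entries $8\gamma(a_{ij}-p_j)$. With independent $\mathbf e_t\sim N(\mathbf 0,\mathbf I_n)$, let $\varepsilon$ be the total variation distance between the laws of

$$(\mathbf x_t,\ \mathbf B\mathbf x_t+s\mathbf e_t)_{t\le T}\qquad\text{and}\qquad(\mathbf x_t,\ \mathbf e_t)_{t\le T}.$$

For a set $\mathcal G$ of networks, let $\mathcal A$ contain the models with nondecreasing $g_i$, i.i.d. Gaussian errors, $\beta_i=1/8+\gamma p_i$ and $\Delta_H\ge\sigma/8$, whose links are contained in some member of $\mathcal G$.

**Lemma A.3.** *There is an absolute constant $c_0>0$ such that, if $n\ge8$, $\gamma\le\sigma/2$, $\sigma+\gamma\sqrt d\le c_0$ and $\gamma k\ge12\sigma\log(nT)$, then*

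$$\mathcal R(\mathcal A)\ge1-\varepsilon-\Pr(\mathbf A\notin\mathcal G)-C(1+\gamma^2d/\sigma^2)/n .$$

*Proof.* Given $\mathbf A$, draw the $f_i$ independently from (3), with peer sets $\{j:a_{ij}=1\}$. Put $\xi_i=\mathrm E_{\mathbf x}f_i$, $g_i=f_i-\xi_i$ and $u_{it}=se_{it}/8$. Draw the $\eta_t$ independently from $N(0,\omega^2)$. The first two steps condition on $\mathbf A$.

*Moments.* By Lemma 1, $\mathrm Ef_i^{16}\le Cc_0^{16}$. The variables $\mathrm E_{\mathbf x}g_i^8$ are therefore independent with second moments at most $Cc_0^{16}$. For small $c_0$, their average is at most $2^{-8}$ except with probability $C/n$. Since $\beta_i\le1/4$ and $\|u_{it}\|_8\le1/4$, Minkowski's inequality then gives Assumption 3.

*Heterogeneity.* For $i\ne l$,

$$\mathrm E_{\mathbf x}|g_i-g_l|\ge\tfrac12\mathrm E_{\mathbf x_1,\mathbf x_2}|f_i(\mathbf x_1)-f_i(\mathbf x_2)-f_l(\mathbf x_1)+f_l(\mathbf x_2)| .$$

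Apply Lemma 1 to $f_i$ with two periods. Except with probability $8e^{-6}<0.02$, the expression inside the absolute value equals $\sigma\zeta_1$ plus a variable independent of $\zeta_1$. The Gumbel density is at most $1/e$, so the absolute value exceeds $\sigma/2$ with probability at least $0.6$. Thus $\Delta_H$ has prior mean at least $0.15\sigma$.

Its terms for disjoint pairs are independent, so its prior variance is at most $C(\sigma^2+\gamma^2d)/n$. By Chebyshev's inequality, $\Delta_H\ge\sigma/8$ except with probability $C(1+\gamma^2d/\sigma^2)/n$.

*Indistinguishability.* By Lemma 1, except with probability $2nT^2(nT)^{-3}\le2/n$, the whole panel satisfies

$$y_{it}=\Big(\eta_t+\gamma\sum_jp_jx_{jt}\Big)+\frac{x_{it}}8+\frac{(\mathbf B\mathbf x_t+s\mathbf e_t)_i}8+\sigma\zeta_{it}.$$

Replacing the first bracket by $\eta_t$ costs at most $T\gamma n/\omega$ in total variation. Replacing $\mathbf B\mathbf x_t+s\mathbf e_t$ by $\mathbf e_t$ costs at most $\varepsilon$. What remains is a mixture of null models with slope $1/8$ and i.i.d. errors $e_{it}/8+\sigma(\zeta_{it}-\mathrm E\zeta)$. These satisfy Assumption 3 for small $c_0$. Let $\omega\to\infty$. ∎

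**Proof of Proposition 3(i).** Put $p_j=1\{j\le d\}$, $a_{ij}=p_j$ for $i\ne j$, and $s=1$. Then $\mathbf B=\mathbf 0$ and $\varepsilon=0$. Take $\mathcal G=\{\mathbf A\}$, $k=d-1$, $\sigma=8\delta$ and $\gamma=c_0/(2\sqrt d)$.

If $c\le c_0/384$, then $\sigma\le c_0/2$ and

$$\gamma k\ge c_0\sqrt d/4\ge12\sigma\log(nT).$$

The hypothesis forces $d\to\infty$, so $\gamma\le\sigma/2$ eventually. Lemma A.3 gives $\mathcal R\ge1-C/(\delta^2n)$. When $d=n$, all slopes are equal. ∎

**Proof of Proposition 2(i).** Apply Lemma A.3 with

$$\sigma=16\delta,\qquad k=(n-1)/2,\qquad d=n-1,\qquad\gamma=24\sigma\log(nT)/(n-1).$$

Let $\mathcal G$ consist of the networks with at least $q$ off-diagonal zeros in every column. The conditions of the lemma hold for small $c$ and large $n$, and $\gamma^2d/\sigma^2\to0$. Also $\Delta_H\ge\sigma/8$ implies $\Delta\ge\delta$. It remains to choose $\mathbf A$ and bound $\varepsilon$. Constants may now depend on $K$.

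We place $r$ zeros uniformly among the off-diagonal positions of each row (Case 1) or each column (Case 2), independently across rows or columns. All other off-diagonal entries are ones. Set every $p_j$ equal to $p=1-r/(n-1)$.

Each such row or column $\mathbf b$ of $\mathbf B$ has mean zero and squared norm $\nu=64\gamma^2rp$. By exchangeability, its covariance is $\nu/(n-2)$ times a projection of rank $n-2$. In both cases $r\le2q$, so

$$|\mathbf b'\mathbf b^*|\le\nu,\qquad\mathrm E(\mathbf b'\mathbf b^*)^2=\frac{\nu^2}{n-2},\qquad T\nu\le Cc^2\le\frac14,\qquad\nu\le\frac{Cq\log^2n}{n^2}.\tag{8}$$

*Case 1: $q\ge8\log n$.* Use rows, with $r=2q$ and $s^2=1-\nu$. Every row sum is at least $k$. The number of off-diagonal zeros in a column is binomial with mean $2q$. By the Chernoff bound, $\Pr(\mathbf A\notin\mathcal G)\le ne^{-q/4}\le1/n$.

The $l$th Hermite polynomial has mean $H_l(\mu)=\mathrm E(\mu+\mathrm i\sqrt\nu Z)^l$ under $N(\mu,1-\nu)$, where $Z$ is standard normal and $\mathrm i^2=-1$. By Parseval's identity,

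$$\Lambda_i=\sum_{l\ge0}\mathrm E_{\mathbf x}\big[H_l(\mathbf b'\mathbf x)H_l(\mathbf b^{*\prime}\mathbf x)\big]/l! .$$

The terms for $l=0$ and $l=1$ are $1$ and $\mathbf b'\mathbf b^*$. Since $H_2(\mu)=\mu^2-\nu$, the term for $l=2$ is

$$2\sum_{j<j'}b_jb_{j'}b_j^*b_{j'}^*\le(\mathbf b'\mathbf b^*)^2.$$

Even moments of $\mathbf b'\mathbf x$ are at most those of $N(0,\nu)$, so

$$\mathrm E_{\mathbf x}H_l(\mathbf b'\mathbf x)^2\le\mathrm E\{(\mathbf b'\mathbf x)^2+\nu Z^2\}^l\le(2\nu)^l\,l! .$$

By Cauchy–Schwarz, the terms with $l\ge3$ total at most $16\nu^3$.

Thus $\Lambda_i^T\le e^Y$, where $Y=T\{\mathbf b'\mathbf b^*+(\mathbf b'\mathbf b^*)^2+16\nu^3\}$ satisfies $|Y|\le1$. By (7) and (8), the KL divergence is at most

$$n(\mathrm EY+\mathrm EY^2)\le C\{(T\nu)^2+T\nu\cdot n\nu^2\}\le Cc^4+o(1).$$

*Case 2: $q<8\log n$.* Use columns, with $r=q$ and $s=1$, so that $\mathbf A\in\mathcal G$. Condition the prior on the event $\mathcal E$ that no row has more than $\sqrt n$ off-diagonal zeros. The Chernoff bound gives $\Pr(\mathcal E)\to1$. On $\mathcal E$, all row sums are at least $k$ for large $n$.

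A squared operator norm is at most the product of the largest absolute column and row sums. On $\mathcal E$, therefore,

$$\|\mathbf B\|_{\mathrm{op}}^2\le64\gamma^2(2q)(\sqrt n+q)\le C\sqrt n\,\nu .$$

Let $\mathbf H=\mathbf B'\mathbf B^*$. The Gaussian likelihood ratio gives

$$1+\chi^2=\Pr(\mathcal E)^{-2}\,\mathrm E\big[1_{\mathcal E}1_{\mathcal E^*}(\mathrm E_{\mathbf x}e^{\mathbf x'\mathbf H\mathbf x})^T\big],$$

where the outer expectation is over two unconditioned draws.

On $\mathcal E\cap\mathcal E^*$, the variable $\mathbf x'\mathbf H\mathbf x-\operatorname{tr}\mathbf H$ has mean zero. Its absolute value is at most $2n\|\mathbf H\|_{\mathrm{op}}\le Cn^{3/2}\nu=o(1)$. Its variance is at most $2\|\mathbf H\|_F^2\le Cn^{3/2}\nu^2$. Since $Tn^{3/2}\nu^2=o(1)$ by (8),

$$1+\chi^2\le\{1+o(1)\}\,\mathrm Ee^{T\operatorname{tr}\mathbf H}.$$

Now $T\operatorname{tr}\mathbf H$ is a sum of $n$ independent mean-zero terms of the form $T\mathbf b'\mathbf b^*$. By (8), $\mathrm Ee^{T\operatorname{tr}\mathbf H}\le\exp\{n(T\nu)^2/(n-2)\}$. Hence $\chi^2\le Cc^4+o(1)$.

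In both cases $\varepsilon\le Cc^2+o(1)$, uniformly in $q$, $T$ and $\delta$. Taking $c$ small and $n_0$ large completes the proof. ∎
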